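# Robust Deadbeat Regulated State Synchronization for Discrete-Time Networks of Unstable Non-Introspective Agents with Unknown Non-Uniform Input Delays: Scale-Free Protocols and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast $N$ identical discrete-time agents with unknown constant input delays $\kappa_i$ can be synchronized to an exosystem over an unknown fixed directed graph in which every agent is reachable from the exosystem. The agents may be exponentially unstable. Their nonzero modes must be controllable and observable, and they share a clock.

We construct a nonlinear protocol from the agent model and a disturbance bound $\delta\ge0$ alone. It uses only relative outputs normalized by the in-degree, and needs no delay bound, no measurement of the delayed input and no additional information exchange. Let $\nu=N+\sum_i\kappa_i$. On graphs with bounded in-degrees and edge weights bounded away from zero, the protocol reduces every initial error to $2^{O(\nu)}\delta$ within $O(\nu)$ steps, so it is deadbeat when $\delta=0$. On other graphs, a log-determinant of the Laplacian is added to $\nu$.

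In the worst case over the bounded class, no deterministic protocol without exchange has a settling time of smaller order, even if it knows the graph and the delays. For exponentially unstable agents, the same holds for the logarithm of the gain. With an additional exchange and measured delayed inputs, the optimal order becomes $N+\max_i\kappa_i$.

## 1 Introduction

A synchronization protocol for a multi-agent system (MAS) is called scale-free if one design serves every number of agents and every admissible graph. Such designs are hardest to obtain for non-introspective agents, which observe only a weighted sum of output differences.

In discrete time, instability of the agents is a known obstacle. For single-input agents with a common static gain on an undirected graph, You and Xie [2] showed that the product of the moduli of the unstable eigenvalues must lie below a bound set by the Laplacian spectrum. A condition of this type is still assumed in recent work [3]. In continuous time, adaptive gains remove the dependence on the graph [4], and adaptive scale-free protocols are available for delay-free minimum-phase agents with bounded disturbances [5]. These designs rely on high gain, which is destabilizing in discrete time.

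Input delays are a second obstacle. Unknown non-uniform delays were treated in [6] using information about the graph, and in [7] for introspective agents with a known delay bound. The work closest to ours is that of Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel [1]. They give a linear scale-free protocol for non-introspective agents under four requirements:

1. The agents have no eigenvalue outside the closed unit disc.
2. The delays have a known bound $\bar\kappa$ with $\bar\kappa\omega_{\max}<\pi/2$, where $\omega_{\max}$ is the highest undamped frequency of the agents.
3. Each protocol measures its delayed input $u_i(k-\kappa_i)$.
4. Neighboring protocols exchange additional variables.

Finite-time results exist for delay-free networks. Deadbeat synchronization is obtained in [8] for specially chosen interconnection matrices. In [9, 10, 11], an agent fits a linear recurrence to its own history and predicts the consensus value or trajectory. An agent in our setting does not know its own state, its own output or its own delay.

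The results above leave open how long synchronization must take, how much error amplification it must involve, and what the additional exchange contributes. We answer these questions for agents whose nonzero modes are controllable and observable.

- One nonlinear, clock-driven protocol removes all four requirements of [1]. Its settling time and the logarithm of its disturbance gain are linear in $N+\sum_i\kappa_i$ plus a log-determinant of the Laplacian (Theorem 1).
- With the exchange and the measured delayed input of [1], $\max_i\kappa_i$ replaces $\sum_i\kappa_i$ (Theorem 2).
- In the worst case over graphs with bounded in-degrees and weights bounded away from zero, both settling times have optimal order, even among deterministic protocols that know the network. For exponentially unstable agents, so do the logarithms of both gains (Theorem 3).

The design rests on one observation. Under a suitable fixed feedback, which need not be stabilizing, no nonzero eigenvalue of the agents survives in the closed loop, whatever the graph and the delays. The infinite input sequence that this feedback would generate therefore cancels the agent's own modes. Each agent extrapolates that sequence and replaces its tail by a few samples with the same effect on those modes. The unknown delay multiplies the tail and its replacement by the same factor, so it never has to be identified.

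Several tools are borrowed. Extrapolation by recurrences follows [9, 10]. Making such a fit robust by bounding its coefficients is an idea from adaptive filtering [12]. Switching to a more complex controller when a threshold is crossed comes from universal adaptive control [13, 14].

### Notations and definitions

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, $\rho(A)$ for the spectral radius and $A^*$ for the conjugate transpose. A signal without an agent index is the stack of the signals of all agents. The letter $c$ denotes a constant, at least $2$, that depends only on the agent model $(A,B,C)$ and may change between occurrences.

The generating function of a sequence $f$ is $\sum_{k\ge0}f(k)z^k$. For a polynomial $b(z)=\sum_l b_lz^l$, put
$$\|b\|_1=\sum_l|b_l|,\qquad (b*f)(k)=\sum_{l\le k}b_lf(k-l).$$

A weighted directed graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. Its in-degrees are $d_{in}(i)=\sum_ja_{ij}$. Its Laplacian is $L=D_{in}-[a_{ij}]$, where $D_{in}=\operatorname{diag}\{d_{in}(i)\}$.

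## 2 Problem Formulation

The agents and the exosystem are
$$x_i(k+1)=Ax_i(k)+Bu_i(k-\kappa_i)+w_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$
$$x_r(k+1)=Ax_r(k),\qquad y_r(k)=Cx_r(k),\tag{2}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^q$ and $i=1,\dots,N$. The delays $\kappa_i$ are arbitrary nonnegative integers. The initial states and the inputs at negative times are arbitrary and unknown.

**Assumption 1.** *The matrix $A$ is not nilpotent, and for every complex $\lambda\ne0$,*
$$\operatorname{rank}\begin{pmatrix}\lambda I-A&B\end{pmatrix}=\operatorname{rank}\begin{pmatrix}\lambda I-A\\ C\end{pmatrix}=n.$$

The rank conditions are necessary for synchronization in finite time, even for one agent. If $A$ is nilpotent, zero inputs suffice.

Let $\mathscr C$ be the set of agents that sense the exosystem. Put $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. With the normalization of [1], agent $i$ measures
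$$\zeta_i=\frac1{2+d_{in}(i)}\Big(\sum_{j=1}^Na_{ij}(y_i-y_j)+\iota_i(y_i-y_r)\Big)+v_i,\tag{3}$$
where $v_i$ is measurement noise.

**Definition 1.** *A graph on $N$ nodes belongs to $\mathbb G^N_{\mathscr C}$ if each of its nodes can be reached from $\mathscr C$ by a directed path.*

Put $\bar L=L+\operatorname{diag}\{\iota_i\}$, $M=(2I+D_{in})^{-1}\bar L$ and $\tilde x_i=x_i-x_r$. Then $\|M\|\le2$ and
$$\tilde x_i(k+1)=A\tilde x_i(k)+Bu_i(k-\kappa_i)+w_i(k),\qquad \zeta=(M\otimes C)\tilde x+v.\tag{4}$$
The full error state also contains the pending inputs:
$$e_i(k)=\big(\tilde x_i(k),u_i(k-1),\dots,u_i(k-\kappa_i)\big).$$

For graphs in $\mathbb G^N_{\mathscr C}$, the matrix $I-M$ is nonnegative with spectral radius less than one [1, Section 2]. Hence $\det M=\exp(-\sum_{k\ge1}\operatorname{tr}(I-M)^k/k)\in(0,1]$. We measure the size of a network by
$$\nu=N+\sum_{i=1}^N\kappa_i,\qquad \mu=\nu+\log_2\frac1{\det M}.$$

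**Remark 1.** Join the exosystem to the nodes of $\mathscr C$ by edges of weight one. By the matrix-tree theorem [15], $\det\bar L$ is the sum of the weight products of the directed spanning trees rooted at the exosystem. If all nonzero weights are at least $a_{\min}\in(0,1]$ and all in-degrees are at most $d_{\max}$, it follows that
$$\log_2\frac1{\det M}\le N\log_2\frac{2+d_{\max}}{a_{\min}}.$$
On such a class, $\mu=O(\nu)$. The protocols below do not use $a_{\min}$ or $d_{\max}$.

**Definition 2.** *Fix $\delta\ge0$. A protocol has* settling time $\tau$ *and* gain $\gamma$ *on a network if, for all initial conditions and all disturbances with $|w(k)|,|v(k)|\le\delta$,*
$$|e(k)|\le\gamma\,(|e(0)|+\delta)\quad(k\ge0),\qquad\quad |e(k)|\le\gamma\,\delta\quad(k\ge\tau).\tag{5}$$

For $\delta=0$, this means that $x_i(k)=x_r(k)$ for all $i$ and all $k\ge\tau$.

**Problem 1.** *Using only $(A,B,C)$ and $\delta$, find one causal map from $\zeta_i$ to $u_i$, to be used by all agents, that has a finite settling time and a finite gain for every $N$, every graph in $\mathbb G^N_{\mathscr C}$ and all delays. Determine how these two quantities must grow with the network.*

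The map may depend on $k$, so the agents share a clock.

## 3 Protocol Design

We first solve Problem 1, then treat the richer information structure of [1], and finally prove lower bounds for both.

### 3.1 Without additional information exchange

Let $\alpha(z)=\det(I-zA)$. Its roots are the reciprocals of the nonzero eigenvalues of $A$. Call a real rational function *regular* if it has no pole at a root of $\alpha$. For regular $f$ and $g$, write $f\equiv g$ if $(f-g)/\alpha$ is regular. Every regular $f$ is congruent to a unique polynomial $\operatorname{rem}f$ of degree less than $\deg\alpha$.

**The probing filter.** For each nonzero eigenvalue $\lambda$ of $A$, let the rows of $Q_\lambda$ and the columns of $S_\lambda$ be bases of the left and right kernels of $\lambda I-A$. Choose real bases for real eigenvalues and conjugate bases for conjugate ones. By Assumption 1, $W_\lambda=Q_\lambda B$ has full row rank and $V_\lambda=CS_\lambda$ has full column rank. Lagrange interpolation gives a real $m\times q$ polynomial matrix $K(z)$ of degree less than $n$ with
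$$K(1/\lambda)=W_\lambda^*V_\lambda^*\quad\text{for all these }\lambda.\tag{6}$$

**One round.** For an integer $R\ge n$, let
$$\mathcal B_R=\{b\in\mathbb R[z]:\ \deg b\le R,\ \ z\alpha(z)\text{ divides }b(z)-1,\ \ \|b\|_1\le2^R\}.$$
This is a polytope that contains $b=1$. For $b\in\mathcal B_R$ and a scalar sequence $f$, define
$$E[b,f](z)=-\sum_{k=0}^{R-1}z^k\sum_{l=k+1}^Rb_l\,f(2R+k-l).$$
Only $f(R),\dots,f(2R-1)$ enter this polynomial.

A *round of size $R$* lasts $3R$ steps, with time counted from its start. The map $\mathcal P_R$ turns the measurements $\zeta_i$ of the round into inputs as follows.

1. For $0\le k<2R$, output $p_i(k)=(K*\zeta_i)(k)$.
2. At time $2R$, for each scalar component $\sigma$ of $p_i$, solve the linear program
$$\min_{b\in\mathcal B_R}\ \max_{R\le k<2R}|(b*\sigma)(k)|,\tag{7}$$
breaking ties by any fixed rule. With the minimizer $b$, put $h=\operatorname{rem}E[b,\sigma]$.
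3. For $0\le k<R$, output in that component at time $2R+k$ the coefficient of $z^k$ in $h$.

**The choice of the round size.** Let $\Gamma$ be the constant of Lemma 3 below, which depends only on $(A,B,C)$. For $j\ge0$, put
$$R_j=2^jn,\qquad \Theta_j=\Gamma^{10R_j},\qquad t_j=3(R_j-n).$$
*Epoch $J$* is the interval $t_J\le k<t_{J+1}$, of length $3R_J$. For each $j\le J$, it splits into $2^{J-j}$ consecutive rounds of size $R_j$.

At a time $k$ in epoch $J$, the *level* of agent $i$ is
$$j_i(k)=\min\Big(\{J\}\cup\Big\{j\ge0:\ \max_{t_J\le l\le k}|\zeta_i(l)|\le\Theta_j\delta\Big\}\Big).\tag{8}$$
Levels do not decrease within an epoch. Let $\zeta_i^{[j]}(l)$ equal $\zeta_i(l)$ if $j_i(l)=j$, and zero otherwise. The protocol is
$$u_i(k)=\mathcal P_{R_j}\big[\zeta_i^{[j]}\big](k)\quad\text{with }j=j_i(k),\tag{9}$$
where $\mathcal P_{R_j}$ acts on the round of size $R_j$ that contains $k$. Thus an agent that enters a level in the middle of a round treats the earlier samples of that round as zero. We abbreviate (8) and (9) as $u_i=\mathcal S_\delta[\zeta_i]$.

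**Theorem 1.** *Let the MAS (1)–(3) satisfy Assumption 1, and let $\delta\ge0$. There is a constant $c$, depending only on $(A,B,C)$, such that $\mathcal S_\delta$ has settling time $c\mu$ and gain $c^\mu$ for every $N$, every graph in $\mathbb G^N_{\mathscr C}$ and all delays.*

*More generally, let $\ell\ge0$ and $\bar\delta\ge0$. Suppose that $|w(k)|$ and $|v(k)|$ are at most $\bar\delta$ for all $k$, and at most $2^\ell\delta$ for $k\ge\ell$. Then*
$$|e(k)|+|u(k)|\le c^{\mu+\ell}\big(|e(0)|+\bar\delta+\delta\big)\qquad\text{for }k\ge0,\tag{10}$$
$$|e(k)|+|u(k)|\le c^{\mu+\ell}\,\delta\qquad\text{for }k\ge c(\mu+\ell).\tag{11}$$

In particular, when $\delta>0$, every bounded disturbance gives bounded errors, even if $\delta$ underestimates it.

The proof uses three lemmas. The first shows that the probing inputs obey a recurrence in $\mathcal B_R$.

**Lemma 1.** *Let $(\tilde x^\circ,u^\circ)$ solve (4) with $w=0$, $v=0$ and $u_i=K*\zeta_i$ for all $k\ge0$. The generating function of $\tilde x^\circ$ is regular. There is a constant $c_0\ge n^2+2n$, depending only on $(A,B,C)$, such that for every $R\ge c_0\mu$ some $b^\star\in\mathcal B_R$ satisfies*
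$$(b^\star*u^\circ)(k)=0\qquad\text{for all }k\ge R.$$

*Proof.* Bold letters denote generating functions, with $\mathbf x$ belonging to $\tilde x$. Every undisturbed solution of (4) satisfies
$$(I-zA)\mathbf x_i=z^{\kappa_i+1}B\mathbf u_i+f_i,\tag{12}$$
where $f_i$ is a polynomial of degree at most $\kappa_i$ determined by $e_i(0)$. Since $\mathbf u^\circ=(M\otimes K(z)C)\mathbf x^\circ$, we get $P\mathbf x^\circ=f$ with
$$P(z)=I\otimes(I-zA)-\big(\operatorname{diag}\{z^{\kappa_i+1}\}M\big)\otimes BK(z)C.$$

Let $\Delta=\det P$, so that $\Delta(0)=1$. The $n$ rows of $(P\ \ f)$ that belong to agent $i$ have degree at most $\kappa_i+n$. By Cramer's rule, $\Delta$ and $\Delta\mathbf x^\circ$ are polynomials of degree at most $n^2\nu$. Since $\|\cdot\|_1$ is submultiplicative and $\|M\|\le2$,
$$\|\Delta\|_1\le\prod_{r=1}^{nN}\sum_{s=1}^{nN}\|P_{rs}\|_1\le c^N.$$

Next, fix a nonzero eigenvalue $\lambda$ of $A$. Suppose that $t\ne0$ and
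$$\big(I-A/\lambda-tBK(1/\lambda)C\big)\xi=0.$$
Multiplying by $Q_\lambda$ and using (6) gives $W_\lambda W_\lambda^*V_\lambda^*C\xi=0$, hence $V_\lambda^*C\xi=0$. Then $K(1/\lambda)C\xi=0$, so $A\xi=\lambda\xi$ and $\xi=S_\lambda\beta$ for some $\beta$. Now $V_\lambda^*V_\lambda\beta=0$, and so $\xi=0$.

The determinant of the displayed matrix is therefore a polynomial in $t$ without nonzero roots. It equals $c_\lambda t^{g_\lambda}$ with $c_\lambda\ne0$ and $g_\lambda\le n$. Triangularizing $\operatorname{diag}\{\lambda^{-\kappa_i-1}\}M$ yields
$$\Delta(1/\lambda)=c_\lambda^N\big(\lambda^{-\nu}\det M\big)^{g_\lambda},\qquad\text{so}\quad|\Delta(1/\lambda)|\ge c^{-\mu}.\tag{13}$$
In particular, $\mathbf x^\circ$ is regular.

Let $Z$ be the matrix of multiplication by $z$ on $\mathbb R[z]/(z\alpha)$ in the monomial basis. Its size is at most $n+1$. The bounds on the degree and the coefficients of $\Delta$ give $\|\Delta(Z)\|\le c^\nu$. The eigenvalues of $\Delta(Z)$ are $\Delta(0)=1$ and the numbers in (13). Cramer's rule then gives $\|\Delta(Z)^{-1}\|\le c^\mu$.

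Hence there is a real polynomial $\psi$ with $\deg\psi\le n$ and $\|\psi\|_1\le c^\mu$ such that $z\alpha$ divides $\psi\Delta-1$. Put $b^\star=\psi\Delta$. Then $\|b^\star\|_1\le c^\mu$, and both $b^\star$ and $b^\star\mathbf u^\circ$ are polynomials of degree less than $n^2\nu+2n$. The claim follows with $c_0=\max\{n^2+2n,\log_2c\}$. ∎

The minimizer of (7) need not be close to $b^\star$. The second lemma shows that the correction $h$ is accurate nonetheless. Write
$$Tf=\sum_{k\ge0}f(2R+k)z^k$$
for the tail of a sequence $f$.

**Lemma 2.** *Let $b^\star\in\mathcal B_R$, and let $\sigma^\circ$ be a real sequence with $(b^\star*\sigma^\circ)(k)=0$ for $k\ge R$. Then $T\sigma^\circ$ is regular. If $|\sigma(k)-\sigma^\circ(k)|\le\eta$ for $0\le k<2R$, the polynomial $h$ computed from $\sigma$ satisfies*
$$\|h-\operatorname{rem}T\sigma^\circ\|_1\le c^R\eta.$$

*Proof.* Comparing coefficients gives, for every $b\in\mathcal B_R$ and every sequence $f$,
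$$b\,Tf=T(b*f)+E[b,f].\tag{14}$$
In particular $T\sigma^\circ=E[b^\star,\sigma^\circ]/b^\star$, which is regular because $b^\star\equiv1$.

Let $b$ be the minimizer in (7), and put $r=b*\sigma^\circ$. Since $b^\star$ is feasible, the optimal value is at most $2^R\eta$. Therefore
$$|r(k)|\le2^{R+1}\eta\qquad\text{for }R\le k<2R.$$
Convolutions commute and $\deg b\le R$, so $(b^\star*r)(k)=0$ for $k\ge2R$. Two applications of (14) give
$$b\,T\sigma^\circ=Tr+E[b,\sigma^\circ],\qquad b^\star\,Tr=E[b^\star,r].$$
Since $b\equiv b^\star\equiv1$ and $h\equiv E[b,\sigma]$, it follows that
$$T\sigma^\circ-h\equiv E[b^\star,r]+E[b,\sigma^\circ-\sigma].$$
The right side is a polynomial of degree less than $R$ whose coefficients have modulus at most $3\cdot4^R\eta$. Finally, $\|\operatorname{rem}z^k\|_1\le c^k$, because multiplication by $z$ modulo $\alpha$ is a fixed linear map. ∎

The third lemma describes one round of the whole network.

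**Lemma 3.** *There is a constant $\Gamma\ge2\|C\|+2$, depending only on $(A,B,C)$, with the following properties for all $R\ge n$.*

*(i) For every signal $\zeta_i$ and $0\le k<3R$, $\ |\mathcal P_R[\zeta_i](k)|\le\Gamma^R\max_{0\le l\le k}|\zeta_i(l)|$.*

*(ii) Suppose that (4) is driven during one round by $u_i=\mathcal P_R[\zeta_i]+d_i$, with $|d|,|w|,|v|\le\eta$. Then $|e(k)|\le\Gamma^R(|e(0)|+\eta)$ for $0\le k\le3R$. The bound at time $k$ needs these hypotheses only before time $k$.*

*(iii) If in addition $R\ge c_0\mu$, then $|e(3R)|\le\Gamma^R\eta$.*

*Proof.* Part (i) follows from $\|b\|_1\le2^R$ and $\|\operatorname{rem}z^k\|_1\le c^k$.

For (ii), the maximum norm gives, uniformly in the network,
$$|e(k+1)|\le c\big(|e(k)|+|u(k)|+\eta\big).\tag{15}$$
For $k<2R$ we also have $|u(k)|\le c(\max_{l\le k}|e(l)|+\eta)$, since $\|M\|\le2$. Iterating gives $|e(k)|\le c^R(|e(0)|+\eta)$ up to time $2R$. The correction depends only on the measurements before time $2R$, so by (i) it obeys a bound of the same form. Applying (15) another $R$ times proves (ii).

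For (iii), take the solution $(\tilde x^\circ,u^\circ)$ of Lemma 1 that starts from the same $e(0)$. Put $h_i^\circ=\operatorname{rem}Tu_i^\circ$, componentwise. Let $e^\bullet$ be the undisturbed solution from $e(0)$ whose input is $u_i^\circ$ for $k<2R$, followed by the coefficients of $h_i^\circ$, followed by zeros. By (12),
$$\mathbf x_i^\bullet=\mathbf x_i^\circ+z^{2R+\kappa_i+1}(I-zA)^{-1}B\,\big(h_i^\circ-Tu_i^\circ\big).\tag{16}$$
The first term is regular by Lemma 1. The second is regular because $h_i^\circ\equiv Tu_i^\circ$ and $\alpha(z)(I-zA)^{-1}$ is a polynomial.

On the other hand, the input of $e^\bullet$ has finite support, so (12) shows that $\alpha\mathbf x_i^\bullet$ is a polynomial. Hence $\mathbf x_i^\bullet$ is a polynomial, and $\tilde x_i^\bullet$ is eventually zero. It moves freely from time $2R+n+\kappa_i$ on, and a free motion that reaches zero does so within $n$ steps. Since $R\ge2n+\kappa_i$, we conclude that $e^\bullet(3R)=0$.

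The loop is linear up to time $2R$. The estimates used for (ii), applied to the difference of the two solutions, give
$$|e(2R)-e^\bullet(2R)|\le c^R\eta,\qquad |p_i(k)-u_i^\circ(k)|\le c^R\eta\quad(k<2R).$$
By Lemmas 1 and 2, the computed correction differs from $h_i^\circ$ by at most $c^R\eta$. Applying (15) to the difference over the last $R$ steps gives $|e(3R)|\le c^R\eta$.

Take $\Gamma$ larger than $2\|C\|+2$ and than the constants obtained in the three parts. ∎

*Proof of Theorem 1.* The argument has three steps.

**Step 1: lower levels act as small disturbances.** Consider a round of size $R_j$ in epoch $J$, where $1\le j\le J$. Suppose that no agent has exceeded level $j$ so far in this round.

An agent at level $j$ applies exactly $\mathcal P_{R_j}[\zeta_i^{[j]}]$. For an agent at a lower level, all measurements in the current epoch have been at most $\Theta_{j-1}\delta$. By Lemma 3(i), its input is at most $\Gamma^{R_j}\Theta_{j-1}\delta$. Its signal $\zeta_i^{[j]}$ has been zero throughout the round, so $\mathcal P_{R_j}[\zeta_i^{[j]}]$ is zero. For every agent, therefore,
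$$u_i=\mathcal P_{R_j}[\zeta_i^{[j]}]+d_i,\qquad |d_i|\le\Gamma^{R_j}\Theta_{j-1}\delta,\qquad|\zeta_i^{[j]}-\zeta_i|\le\Theta_{j-1}\delta.\tag{17}$$
Lemma 3 applies once $\zeta_i^{[j]}-\zeta_i$ is counted as measurement noise. In epoch $0$ it applies directly, since all levels are zero.

**Step 2: settling.** Let $j$ be the smallest index with $R_j\ge c_0(\mu+\ell)$. Put
$$R=R_j,\qquad G=\Gamma^R,\qquad\eta=G^6\delta.$$
Then $j\ge1$, $R<2c_0(\mu+\ell)$, $t_j\ge R\ge\ell$, and $\Theta_{j-1}=G^5\ge2^\ell$. From time $t_j$ on, as long as no level exceeds $j$, (17) shows that the hypotheses of Lemma 3 hold with this $\eta$.

Epoch $j$ is a single round of size $R$, and by (8) no level exceeds $j$ in it. Lemma 3(iii) gives $|e(t_{j+1})|\le G\eta$, whatever the value of $e(t_j)$.

The times $k\ge t_{j+1}$ are partitioned into rounds of size $R$. We show by induction on $k$ that $|\zeta(k)|\le\Theta_j\delta$ at all these times. Suppose that this holds from $t_{j+1}$ to $k-1$. By (8), no level exceeds $j$ at those times. By Lemma 3(iii), the round that contains $k$ starts with $|e|\le G\eta$. Lemma 3(ii) then gives
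$$|e(k)|\le G(G+1)\eta\le G^3\eta,$$
$$|\zeta(k)|\le2\|C\|G^3\eta+\eta\le G^4\eta=\Theta_j\delta.$$
This completes the induction.

Thus $|e(k)|\le G^9\delta$ for $k\ge t_{j+1}$, and $|u(k)|\le G^{11}\delta$ by Lemma 3(i). Since $t_{j+1}<6R$, we obtain (11).

**Step 3: the transient.** Each epoch $J\le j$ is one round of size $R_J$ in which no level exceeds $J$. By Step 1, Lemma 3(ii) applies to it with the disturbance bound $\eta+\bar\delta$. During this epoch, $|e|+\eta+\bar\delta$ grows by a factor of at most $\Gamma^{R_J}+1\le\Gamma^{2R_J}$. Since $\sum_{J\le j}R_J<2R$,
$$|e(k)|\le G^4\big(|e(0)|+\eta+\bar\delta\big)\qquad\text{for }k\le t_{j+1}.$$
Lemma 3(i) bounds the inputs on the same interval. Together with Step 2, this proves (10).

The first assertion of the theorem is the case $\ell=0$, $\bar\delta=\delta$. ∎

Hidden nonzero stable modes rule out finite-time convergence, but they can be filtered out.

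**Corollary 1.** *Suppose only that $(A,B)$ is stabilizable and $(C,A)$ is detectable, and let $w=0$ and $v=0$. There is a protocol, depending only on $(A,B,C)$ and using only $\zeta_i$, such that $u(k)=0$ for $k\ge c\mu$ and $x_i(k)-x_r(k)\to0$. This holds for every $N$, every graph in $\mathbb G^N_{\mathscr C}$ and all delays.*

*Proof.* Let $\alpha_s(z)=\prod(1-\lambda z)$, taken over the eigenvalues of $A$ with $|\lambda|<1$ and counted with multiplicity. Replacing $\zeta_i$ by $\alpha_s*\zeta_i$ amounts to appending this filter to the output of each error system in (4).

The cascade is stabilizable. It is detectable because $\alpha_s(1/\lambda)\ne0$ for $|\lambda|\ge1$. Its observable quotient has no eigenvalue with $0<|\lambda|<1$, since $\alpha_s(z)C(I-zA)^{-1}$ has no pole at such a point $1/\lambda$. The quotient therefore satisfies the rank conditions of Assumption 1.

Apply the protocol $\mathcal S_0$ designed for the quotient, or zero inputs if the quotient is nilpotent. The proof of Theorem 1 uses only the error equations, so the inputs and the quotient states vanish for $k\ge c\mu$. The remaining motion is unobservable, and it decays by detectability. ∎

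### 3.2 With additional information exchange

Now suppose, as in [1], that protocol $i$ is also driven by its exact delayed input and receives
$$\hat\zeta_i(k)=\sum_{j=1}^NM_{ij}\,\xi_j(k).$$
Here $\xi_j(k)$ is a message computed by protocol $j$ from its data before time $k$. We combine the agent copy used in [1] with two copies of $\mathcal S_\delta$:
$$\begin{aligned}
\chi_i(k+1)&=A\chi_i(k)+Bu_i(k-\kappa_i)-Bu_i'(k),\qquad\chi_i(0)=0,\\
\xi_i&=C\chi_i,\qquad u_i'=\mathcal S_\delta[\zeta_i-\hat\zeta_i],\qquad u_i=\mathcal S_\delta\big[\tfrac12C\chi_i\big].
\end{aligned}\tag{18}$$
Put $\mu_0=N+\log_2(1/\det M)$ and $\bar\kappa=\max_i\kappa_i$. The protocol uses neither number.

**Theorem 2.** *Let the MAS (1)–(3) satisfy Assumption 1, and let $\delta\ge0$. There is a constant $c$, depending only on $(A,B,C)$, such that (18) has settling time $c(\mu_0+\bar\kappa)$ and gain $c^{\mu_0+\bar\kappa}$ for every $N$, every graph in $\mathbb G^N_{\mathscr C}$ and all delays.*

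*Proof.* The differences $\varepsilon_i=\tilde x_i-\chi_i$ satisfy
$$\varepsilon_i(k+1)=A\varepsilon_i(k)+Bu_i'(k)+w_i(k),\qquad\zeta-\hat\zeta=(M\otimes C)\varepsilon+v.$$
This is (4) without delays. By Theorem 1, $|\varepsilon|+|u'|$ is at most $c^{\mu_0}(|e(0)|+\delta)$ at all times, and at most $c^{\mu_0}\delta$ from time $c\mu_0$ on.

The equation for $\chi_i$ is (4) for a single node that senses the exosystem. For that network, $M=1/2$ and $\mu=\kappa_i+2$. Its disturbance $-Bu_i'$ meets the hypotheses of Theorem 1 with $\ell\le c\mu_0$ and $\bar\delta\le c^{\mu_0}(|e(0)|+\delta)$. Its initial state consists of $\chi_i(0)=0$ and the pending inputs, so its norm is at most $|e(0)|$.

Now (10) and (11) give the required bounds for $\chi_i$ and for the pending inputs. The result follows from $\tilde x_i=\varepsilon_i+\chi_i$. ∎

### 3.3 Lower bounds

In parts (a) and (b) below, the protocols are arbitrary deterministic causal maps. They may differ between agents, depend on the graph and the delays, and measure the delayed inputs. Messages may have any dimension.

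**Theorem 3.** *Suppose that $A$ is not nilpotent. Let $\tau$ and $\gamma$ be a settling time and a gain as in Definition 2.*

*(a) Consider the directed path $a_{i+1,i}=1$ with $\mathscr C=\{1\}$. Put $H=\nu$ if there is no additional exchange, and $H=N+\kappa_N$ if there is. Then*
$$\tau>H-1,\qquad\gamma\ge\|A^{H-1}\|\ge\rho(A)^{H-1}.$$
*For $\delta>0$, the second inequality in (5) alone forces this bound on $\gamma$.*

*(b) Suppose that $A$ has an eigenvalue of modulus one, $\delta>0$ and $N\ge2$. On the graph with $a_{i+1,i}=1$, $a_{i,i+1}=2$ and $\mathscr C=\{1\}$, we have $\gamma\ge2^N/c$, with or without exchange.*

*(c) Let $\delta=0$, let all delays be zero, and let $\mathscr C$ contain all nodes. Consider a deterministic controller that receives only $\zeta_1,\dots,\zeta_N$, possibly centrally, and does not depend on the weights. If $2(mk+1)<N$, then $\tau>k$ on some complete graph with weights arbitrarily close to one.*

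*Proof.* (a) Consider two runs that agree before some instant, which we call time $0$. Suppose that at this instant each $\tilde x_i$ differs between the runs by the same vector $2\xi$, and that no disturbance acts afterwards.

Let $\theta_i\ge0$ be the first time at which the data received by agent $i$ differ between the runs. Its inputs agree before $\theta_i$. Hence $\tilde x_i(k)$ differs by exactly $2A^k\xi$ for $k\le\theta_i+\kappa_i$.

Agent $i+1$ measures a multiple of $C(\tilde x_{i+1}-\tilde x_i)$, in which this common difference cancels. Without exchange, it follows that $\theta_{i+1}\ge\theta_i+\kappa_i+1$. With exchange, the messages of agent $i$ agree up to time $\theta_i$, so $\theta_{i+1}\ge\theta_i+1$. In both cases $\theta_N+\kappa_N\ge H-1$. One of the two runs therefore satisfies
$$|\tilde x_N(H-1)|\ge|A^{H-1}\xi|.$$

Choose $\xi$ with $|A^{H-1}\xi|=\|A^{H-1}\|\,|\xi|$. Take $x_i(0)=0$, zero pending inputs and $x_r(0)=\pm\xi$. Letting $|\xi|\to\infty$ in (5) gives both bounds.

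For the last assertion, take $|\xi|=\delta$. Create the difference by a single disturbance sample $w_1=\dots=w_N=\pm\xi$, applied after time $\tau$.

(b) Put $s_i=2^N-2^{N-i}$. Direct calculation gives $Ms=(0,\dots,0,1/3)^{\mathsf T}$. The matrix $A$ has a nonzero real invariant subspace on which it is similar to an orthogonal matrix. Hence there is a vector $\xi$ with $1/c\le|A^k\xi|\le c$ for all $k$.

Take the initial errors $\pm\beta\,s\otimes\xi$ and the noise $v(k)=\mp\beta\,(Ms)\otimes CA^k\xi$. Here $\beta=\delta/c$, with $c$ large enough that $|v|\le\delta$. The two runs produce the same measurements, messages and inputs. Their errors $\tilde x_N(k)$ differ by $2\beta(2^N-1)A^k\xi$ at every time, and (5) gives the claim.

(c) We use a resisting-oracle argument in the manner of [16]. Choose $\xi$ with $A^l\xi\ne0$ for all $l$, and let $\tilde x(0)=s\otimes\xi$ with $s\in\mathbb R^N$. Let $U_l\subset\mathbb R^N$ be spanned by the all-ones vector and the $ml$ vectors that list one input component of all agents at one time before $l$.

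If $s\notin U_l$, take $g\perp U_l$ with $g^{\mathsf T}s=1$. Then $\sum_ig_i\tilde x_i(l)=A^l\xi\ne0$. It therefore suffices to arrange that $s\notin U_k$.

Start with unit weights and any $s\notin U_0$. Suppose that $l<k$ and $s\notin U_l$, but $s\in U_{l+1}$. Since $\dim U_{l+1}<N/2$, there is a coordinate vector $\epsilon_i$ such that neither $\epsilon_i$ nor $M^{-1}\epsilon_i$ lies in $U_{l+1}$. Then $s\notin U_l+\mathbb R\epsilon_i$, so some $g$ orthogonal to this subspace has $g^{\mathsf T}s=1$. For small $t\ne0$, put
$$M'=M+t\,\epsilon_ig^{\mathsf T},\qquad s'=s-\frac{t}{1+t\,g^{\mathsf T}M^{-1}\epsilon_i}\,M^{-1}\epsilon_i.$$

The entries of $g$ sum to zero and $g_i=0$. Hence $M'$ belongs to a complete graph with nearby weights and the same in-degrees. Moreover, $M's'=Ms$, and $M'=M$ on $U_l$. Replacing $(M,s)$ by $(M',s')$ therefore leaves the measurements and inputs up to time $l$ unchanged. So $U_{l+1}$ is unchanged, while $s'\notin U_{l+1}$. Induction on $l$ finishes the proof. ∎

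Fix an agent model satisfying Assumption 1, and fix $a_{\min}\le1$ and $d_{\max}\ge3$ in Remark 1. Theorems 1–3 then give the following optimal orders, in the worst case over the graphs and sets $\mathscr C$ of this class. For the second row, place the agent with the largest delay at the end of the path.

| Information available | Settling time | Logarithm of the gain, if $\rho(A)>1$ |
|---|---|---|
| $\zeta_i$ only | $N+\sum_i\kappa_i$ | $N+\sum_i\kappa_i$ |
| $\zeta_i$, exchange and delayed input | $N+\max_i\kappa_i$ | $N+\max_i\kappa_i$ |

Knowledge of the graph and the delays can thus improve these worst-case quantities only by constant factors. Part (c) shows that, when the weights are unknown, the linear dependence on $N$ persists on graphs of diameter one.

If $\rho(A)=1$, $\delta>0$ and the delays are bounded, the logarithm of the gain has optimal order $N$ by part (b). For $\rho(A)=1$ we do not claim that its dependence on the delays is optimal. Nor do we claim that the term $\log_2(1/\det M)$ is optimal outside the class of Remark 1.

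**Remark 2.** The improvement is substantial even for the agents covered by [1]. The closed loop there contains a subsystem with matrix $(I-M)\otimes A$. On the graph of part (b), $(I-M)s\ge(1-2^{-N})s$ entrywise, so $\rho(I-M)\ge1-2^{-N}$. When $\rho(A)=1$, the time constant of that protocol is therefore at least of order $2^N$. For bounded delays and $\delta=0$, the protocol $\mathcal S_0$ synchronizes the same network exactly in $O(N)$ steps.

## 4 Implementation and Example

### 4.1 Implementation

The design data are $\alpha$, $K$, $\Gamma$ and $\delta$. A valid $\Gamma$ is obtained by following the norm estimates in Lemmas 2 and 3, and any larger value also works. The constant $c_0$ appears only in the analysis.

Besides the clock and one running maximum, an agent at level $j$ stores $O(R_j)$ numbers. It solves $m$ linear programs of size $O(R_j)$ per round. The proof of Theorem 1 shows that every round size in use is below $2c_0(\mu+\ell)$. Although the epochs keep doubling, the number of stored samples and the size of the programs remain bounded on each network.

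These are the costs relative to the protocol of [1], which is linear, has fixed order and needs no clock. The choice of $\delta$ also involves a trade-off. With $\delta>0$, Theorem 1 guarantees only the error bound (11), even if no disturbance occurs. With $\delta=0$, it gives no guarantee under persistent disturbances.

### 4.2 Numerical example

We compute one undisturbed round exactly. Let $A=2$ and $B=C=1$, so that $\alpha(z)=1-2z$ and $\operatorname{rem}f=f(1/2)$. The bases $Q_2=-6$ and $S_2=1$ give $K=-6$.

Take two agents with $\mathscr C=\{1\}$, $a_{21}=1$, $\kappa_1=0$ and $\kappa_2=1$. No static gain synchronizes this network, because the two closed-loop eigenvalues of agent 2 always sum to $2$. The probing inputs are
$$u_1=-3\tilde x_1,\qquad u_2=-2(\tilde x_2-\tilde x_1).$$
Here $\Delta(z)=(1+z)(1-2z+2z^2)$, so the probing loop is unstable.

Let $\tilde x_1(0)=\tilde x_2(0)=1$, $u_2(-1)=0$ and $R=4$. The generating functions of the probing inputs are $-3/(1+z)$ and $-6z/\Delta(z)$. The polynomial
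$$b^\star=\Delta(z)\big(1+\tfrac23z\big)=1-\tfrac13z-\tfrac23z^2+2z^3+\tfrac43z^4$$
belongs to $\mathcal B_4$ and annihilates both sequences from time $4$ on. By Lemma 2 with $\eta=0$, every minimizer of (7) gives the same corrections, $h_1=-2$ and $h_2=-76$. The round proceeds as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\tilde x_1$ | 1 | −1 | 1 | −1 | 1 | −1 | 1 | −1 | 1 | 0 | 0 |
| $u_1$ | −3 | 3 | −3 | 3 | −3 | 3 | −3 | 3 | −2 | 0 | 0 |
| $\tilde x_2$ | 1 | 2 | 4 | 2 | −2 | −10 | −14 | −10 | 10 | 38 | 0 |
| $u_2$ | 0 | −6 | −6 | −6 | 6 | 18 | 30 | 18 | −76 | 0 | 0 |

Each agent obtains its correction at time $8$ from its own eight previous inputs. The correction of agent 2 takes effect one step late and still cancels its error exactly, as (16) predicts.
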